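\documentclass[a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mR}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}

\title{\textbf{On the Length of Unimodular MDS Codes\\ over Finite Chain Rings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study free codes of length $n$ and rank $k$ over a finite commutative chain ring, with residue field size $q$ and nilpotency index $s\ge 2$, in which every codeword with a unit entry has Hamming weight at least $n-k+1$. For $k=2$ their length can exceed the size $q^s$ of the ring. We show that at rates bounded away from $0$ and $1$ the length is $O(q^{\lfloor (2s+1)/3\rfloor})$, and that for $s=2$ the largest length at such rates has order exactly $q$. A weaker power saving holds once $k$ and $n-k$ exceed an absolute constant.
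\end{abstract}

\section{Introduction}

How long a Maximum Distance Separable (MDS) code can be is one of the oldest questions in coding theory. Over a finite field the order of magnitude is easy to find: if dimension and redundancy are at least two, then the length is at most twice the field size, and Reed--Solomon codes exceed the field size at every rate. For the usual Hamming distance, a finite chain ring $\mR$ with residue field $\F_q$ and nilpotency index $s$ offers nothing new, since a free code has the same minimum distance as its residue code \cite{NS}.

Horlemann, Weger and Willenborg \cite{HWW} estimate the density of good free codes by means of a ball that contains only \emph{unimodular} vectors, i.e., vectors with a unit entry. Their results are stated for the usual minimum distance. What their bipartite graph detects, however, is the least weight of a unimodular codeword, and for $s\ge2$ this is a different parameter. For example, if $\gamma$ generates the maximal ideal, then the code spanned by $(1,\gamma)$ has minimum distance $1$, while all its unimodular words have weight $2$. The second parameter also obeys the Singleton bound, and we call a code attaining it \emph{unimodular MDS (UMDS)}. The first moment argument of \cite{HWW} shows that UMDS codes of given length and rank become dense as $|\mR|=q^s$ grows, even for $q=2$. In this respect the ring is as good as a field with $q^s$ elements. We ask whether the same is true of the length: \emph{are there UMDS codes of length comparable to $|\mR|$ at every rate?}

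The known examples of small rank point towards a positive answer. UMDS codes whose generator matrix has unimodular columns correspond to arcs in projective Hjelmslev spaces, and their general properties are treated by Honold \cite{Honold}. In rank $2$ the largest length is $q^s+q^{s-1}$. In rank $3$ and for $s=2$, there are codes of length $q^2+q+1$ over Galois rings of characteristic $4$ \cite{HL}, and of length $q^2$ over $\F_q[X]/\langle X^2\rangle$, see \cite{HKL}. For higher rank there are computer classifications over small rings \cite{HK}, but we know of no general upper bound of smaller order than $|\mR|$.

In this paper we show that the answer is negative for commutative chain rings with $s\ge2$. Every UMDS code of length $n$ and rank $k$ over such a ring satisfies
\[
\min\{k,n-k\}\le 3(q^j+q^{j-1})-2, \qquad\text{where } j=\lfloor (2s+1)/3\rfloor
\]
(Theorem \ref{thm:main}). For $s=2$ this determines the order of the largest length at rates bounded away from $0$ and $1$: it is $q=\sqrt{|\mR|}$ (Corollary \ref{cor:rate}). A power saving appears already in bounded rank (Theorem \ref{thm:bounded}). For instance, if $s=2$ and $15\le k\le n-15$, then $n<48q^{3/2}$. For $s\ge3$ we do not determine the true order of the length.

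The first bound comes from passing back and forth between a code and its dual, enlarging a shortened subcode each time. The second combines projections with the pigeonhole principle, as Zakharov \cite{Zakharov} does for volumes of real simplices. It then counts differences within groups of columns, an idea used by Gopi, Guruswami and Yekhanin \cite{GGY} for maximally recoverable codes. A real counterpart of our question, on the conditioning of all square submatrices of a frame, was raised by Balan and Wang \cite{BW}.

\section{Preliminaries}

All rings are commutative. We fix a finite chain ring $\mR$ with maximal ideal $\gamma\mR$, residue field $\F_q$ and nilpotency index $s$. Thus the annihilator of $\gamma$ is $\gamma^{s-1}\mR$, of any two elements one divides the other, and every matrix has a Smith normal form. We write $[n]=\{1,\dots,n\}$.

A \emph{code} is a free submodule $\mC\subseteq\mR^n$ of rank $k$, where $1\le k<n$, and $r:=n-k$ is its \emph{redundancy}. A row of a systematic generator matrix is a unimodular word of Hamming weight at most $r+1$. We call $\mC$ \emph{UMDS} if none of its unimodular words has weight $r$ or less.

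A list $h_1,\dots,h_n\in\mR^r$ is \emph{$t$-independent} if every relation $\sum_i c_ih_i=0$ with at most $t$ non-zero coefficients has all its coefficients in $\gamma\mR$. An $r$-independent list in $\mR^r$ is called an \emph{arc}. Its members need not be unimodular. By definition, $\mC$ is UMDS if and only if the columns of a parity-check matrix form an arc. For $A\subseteq[n]$ we denote by $\langle A\rangle$ the span of the $h_i$ with $i\in A$.

We claim no novelty for the next lemma or for the bound \eqref{eq:trivial} below.

\begin{lemma}\label{lem:dual}
A code $\mC$ is UMDS if and only if $\mC^\perp$ is UMDS.
\end{lemma}
\begin{proof}
Let $H$ be a parity-check matrix of $\mC$, and let $H_A$ be its submatrix on a set $A$ of $r$ columns. The kernel of $H_A$ contains a unimodular vector if and only if the Smith normal form of $H_A$ has a zero on the diagonal. This condition is invariant under transposition. Since $yH$ is unimodular exactly when $y$ is, the condition says that a unimodular word of $\mC^\perp$ vanishes on $A$.
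\end{proof}

Let $h_1,\dots,h_n\in\mR^r$ be $t$-independent, with $t\le r$, and let $|A|\le t$. By the Smith normal form there is a basis $e_1,\dots,e_r$ of $\mR^r$ with
\[
\langle A\rangle=\bigoplus_{i>r-|A|}\gamma^{\lambda_i}\mR e_i ,
\]
and $t$-independence gives $\lambda_i\le s-1$. Hence
\[
\mR^r/\langle A\rangle=\mR^{r-|A|}\oplus T,\qquad \gamma^{s-1}T=0 .
\]
We denote by $\pi:\mR^r\to\mR^{r-|A|}$ and $\tau:\mR^r\to T$ the two components of the quotient map, and call $\pi$ a \emph{projection from $A$}. Although $T$ may be very large, on short combinations $\tau$ is controlled by $\pi$.

\begin{lemma}\label{lem:proj}
In this situation the following hold.
\begin{enumerate}
\item[(i)] Let $x$ be a linear combination of at most $t-|A|$ vectors $h_i$ with $i\notin A$. If $\gamma^e\pi(x)=0$ for some $e\ge1$, then $\gamma^{e-1}\tau(x)=0$.
\item[(ii)] The list $(\pi(h_i))_{i\notin A}$ is $(t-|A|)$-independent. In particular, a projection of an arc is an arc.
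\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $e'\ge e$ be minimal with $\gamma^{e'}\tau(x)=0$. Then $\gamma^{e'}x=\sum_{a\in A}c_ah_a$ for some $c_a\in\mR$. This is a relation among at most $t$ vectors, so we can write $c_a=\gamma c_a'$. The vector $\gamma^{e'-1}x-\sum_a c'_ah_a$ is annihilated by $\gamma$ and thus lies in $\gamma^{s-1}\mR^r$. Applying $\tau$ gives $\gamma^{e'-1}\tau(x)=0$, and minimality forces $e'=e$.

(ii) Let $x=\sum_{i\notin A}c_ih_i$ have at most $t-|A|$ non-zero coefficients, and let $\pi(x)=0$. Part (i) with $e=1$ gives $\tau(x)=0$. So $x\in\langle A\rangle$, and all $c_i$ lie in $\gamma\mR$.
\end{proof}

For $1\le j\le s$ we put
\[
P_j:=q^j+q^{j-1}.
\]
The module $\mR^2$ is the union of the $P_j$ submodules $\mR u+\gamma^j\mR^2$, where $u=(1,a)$ with $a\in\mR$ or $u=(a,1)$ with $a\in\gamma\mR$, and $a$ is taken modulo $\gamma^j$. Of two vectors in $\mR u$ one is a multiple of the other, so an arc in $\mR^2$ has at most $P_s$ members. By projecting from $r-2$ columns and using Lemma \ref{lem:dual}, we see that a UMDS code with $2\le k\le n-2$ satisfies
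\begin{equation}\label{eq:trivial}
\max\{k,n-k\}\le P_s-2 .
\end{equation}
The $P_s$ vectors $u$ themselves form an arc, so \eqref{eq:trivial} is attained in redundancy $2$ and in rank $2$.

\section{Bounding the Length}

For $A\subseteq[n]$ let $\mC(A)$ be the set of words of $\mC$ whose support is contained in $A$. For a code of redundancy $r\ge2$ we define
\[
\psi(\mC):=\max\{|\mC(A)| : A\subseteq[n],\ |A|=r-2\}.
\]
For an MDS code over a field this number is $1$. For a UMDS code it measures how many non-unimodular words share a small support. We show that if the rank is large, then the dual code has more of them.

\begin{proposition}\label{prop:step}
Let $1\le j\le s-1$, and let $\mC$ be a UMDS code with redundancy $r\ge2$ and rank $k\ge 3P_j-1$. Then
\[
\psi(\mC^\perp)\ge q^{\,3j+2-2s}\,\psi(\mC).
\]
\end{proposition}
\begin{proof}
Let $h_1,\dots,h_n\in\mR^r$ be the columns of a parity-check matrix $H$. Choose $A$ with $|A|=r-2$ and $|\mC(A)|=\psi(\mC)$, and write $\mR^r/\langle A\rangle=\mR^2\oplus T$ as above. There are $k+2>3P_j$ indices outside $A$. Hence four of them, say $a,b,c,d$, have their images under $\pi$ in the same module $\mR u+\gamma^j\mR^2$. We claim that the submodule $M\subseteq\mR^2\oplus T$ generated by the classes of $h_a,h_b,h_c,h_d$ satisfies
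\begin{equation}\label{eq:M}
|M|\le q^{\,4s-3j-2}.
\end{equation}

Complete $u$ to a basis $u,v$ of $\mR^2$. For the four indices we have $\pi(h_i)=\alpha_iu+\beta_iv$ with $\beta_i\in\gamma^j\mR$. We may assume that $\alpha_a$ divides the other three, say $\alpha_i=\mu_i\alpha_a$. For $i\in\{b,c,d\}$ let $f_i:=h_i-\mu_ih_a$. Then $\pi(f_i)\in\gamma^j\mR v$. As $f_i$ is a combination of two columns, Lemma \ref{lem:proj}(i) with $e=s-j$ yields
\[
\gamma^{s-j-1}\tau(f_i)=0 .
\]
We may also assume that $\pi(f_c)=\nu_c\pi(f_b)$ and $\pi(f_d)=\nu_d\pi(f_b)$ for some $\nu_c,\nu_d\in\mR$. Now $M$ is generated by the classes of
\[
h_a,\qquad f_b,\qquad f_c-\nu_cf_b,\qquad f_d-\nu_df_b .
\]
The first is annihilated by $\gamma^s$ and the second by $\gamma^{s-j}$. The last two lie in $T$ and are annihilated by $\gamma^{s-j-1}$. This proves \eqref{eq:M}.

Let $B:=A\cup\{a,b,c,d\}$, so that $|\langle B\rangle|=|\langle A\rangle|\,|M|$. Since $\mC(A)$ is the kernel of $H_A$, we have $|\mC(A)|=q^{s(r-2)}/|\langle A\rangle|$. The words of $\mC^\perp$ vanishing on $B$ are the vectors $yH$ with $y$ orthogonal to $\langle B\rangle$. Therefore
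\[
|\mC^\perp([n]\setminus B)|=\frac{q^{sr}}{|\langle B\rangle|}=\frac{q^{2s}\,|\mC(A)|}{|M|}\ge q^{\,3j+2-2s}\,\psi(\mC).
\]
Finally, $\mC^\perp$ has redundancy $k$, and $[n]\setminus B$ has $k-2$ elements.
\end{proof}

\begin{theorem}\label{thm:main}
Let $s\ge2$ and $j=\lfloor(2s+1)/3\rfloor$. Every UMDS code of length $n$ and rank $k$ over $\mR$ satisfies
\[
\min\{k,n-k\}\le 3(q^j+q^{j-1})-2 .
\]
In particular, if $s=2$, then $\min\{k,n-k\}\le 3q+1$.
\end{theorem}
\begin{proof}
We have $1\le j\le s-1$ and $3j+2-2s\ge1$. Suppose that $k$ and $n-k$ are both at least $3P_j-1$. By Lemma \ref{lem:dual}, Proposition \ref{prop:step} applies to $\mC$ and to $\mC^\perp$. This gives
\[
\psi(\mC)\ge q\,\psi(\mC^\perp)\ge q^2\,\psi(\mC),
\]
which is impossible because $\psi(\mC)\ge1$.
\end{proof}

\section{The asymptotics of UMDS codes}

In this section we compare Theorem \ref{thm:main} with two sources of UMDS codes. The first is random choice, and the following estimate is the first moment bound of \cite[Section 3]{HWW} in our setting.

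\begin{proposition}\label{prop:density}
Among the codes of length $n$ and rank $k$ over $\mR$, the proportion of UMDS codes is at least $1-2\binom nk/|\mR|$.
\end{proposition}
\begin{proof}
At least half of the elements of $\mR$ are units. So at most $2\binom nr|\mR|^{r-1}$ free modules of rank one are generated by a vector of weight at most $r$. Since $\mathrm{GL}_n(\mR)$ is transitive on unimodular vectors, each of these modules lies in a random code with probability
\[
\frac{|\mR|^k(1-q^{-k})}{|\mR|^n(1-q^{-n})}\le|\mR|^{-r}.
\]
The union bound gives the claim.
\end{proof}

At a fixed rate this only yields lengths of order $\log|\mR|$. For large $q$ we obtain longer codes by reducing Reed--Solomon codes over a valued field.

\begin{proposition}\label{prop:RS}
Let $M$ be a positive integer with $\sum_{i\ge0}\lfloor (M-1)/q^i\rfloor\le s-1$. Then there is a UMDS code over $\mR$ of length $n$ and rank $k$ whenever $1\le k<n\le M(q+1)$. One can always take $M=\lceil s/2\rceil$, and one can take $M=s$ if $s\le q$.
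\end{proposition}
\begin{proof}
Every finite commutative chain ring is a quotient of a discrete valuation ring \cite{Hungerford}. So we write $\mR=\mO/\gamma^s\mO$, where $\mO$ is a discrete valuation ring with uniformizer $\gamma$ and field of fractions $K$. Let $a_0,\dots,a_{q-1}\in\mO$ represent the residue classes. For $0\le\nu<M$ with base $q$ expansion $\nu=\sum_i\nu_iq^i$ we put $t_\nu:=\sum_{i<M}a_{\nu_i}\gamma^i$. For $\nu\ne\mu$ we then have $t_\nu\equiv t_\mu \pmod{\gamma^i}$ if and only if $\nu\equiv\mu\pmod{q^i}$.

Consider the $q+1$ groups of $M$ vectors
\[
\{(1,a_l+\gamma t_\nu):0\le\nu<M\}\quad(0\le l<q),\qquad \{(\gamma t_\nu,1):0\le\nu<M\},
\]
and let $U$ consist of any $n$ of these vectors. For $u\ne v$ the determinant $[u,v]$ is a unit if $u$ and $v$ lie in different groups, and has the form $\pm\gamma(t_\nu-t_\mu)$ otherwise. Hence, for each $u\in U$, the product $\prod_{v\ne u}[u,v]$ has valuation at most $\sum_{i\ge0}\lfloor (M-1)/q^i\rfloor\le s-1$.

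Let $\Gamma$ be the set of vectors in $\mO^U$ of the form $(F(u))_{u\in U}$, where $F$ is a binary form of degree $k-1$ over $K$. It is a direct summand of $\mO^U$ of rank $k$, so its reduction $\mC$ modulo $\gamma^s$ is a code of rank $k$. Suppose that $x\in\Gamma$ has $x_u\in\gamma^s\mO$ for all $u$ in a set $I$ of size $k$. Lagrange interpolation gives, for every $y\in U$,
\[
x_y=\sum_{u\in I}x_u\prod_{v\in I\setminus\{u\}}\frac{[y,v]}{[u,v]}\in\gamma\mO .
\]
Thus a unimodular word of $\mC$ has at most $k-1$ zeros. For the last claim, note that the sum in the hypothesis is at most $2(M-1)$, and equals $M-1$ if $M\le q$.
\end{proof}

For $0<\theta\le1/2$ let $L_\theta(\mR)$ be the largest length of a UMDS code over $\mR$ whose rate $k/n$ lies in $[\theta,1-\theta]$. Theorem \ref{thm:main} and Proposition \ref{prop:RS}, the latter with $n$ even and $k=n/2$, give the following.

\begin{corollary}\label{cor:rate}
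Let $0<\theta\le 1/2$.
\begin{enumerate}
\item[(i)] If $s=2$, then $2(q+1)\le L_\theta(\mR)\le(3q+1)/\theta$. In particular, for fixed $\theta$ we have $L_\theta(\mR)\in\Theta(|\mR|^{1/2})$ as $q\to\infty$.
\item[(ii)] If $s\ge2$, then
\[
\lceil s/2\rceil(q+1)-1\le L_\theta(\mR)\le \frac{9}{2\theta}\,q^{\lfloor(2s+1)/3\rfloor}.
\]
In particular, for fixed $\theta$ and $q$ we have $L_\theta(\mR)\in O(|\mR|^{2/3})$ as $s\to\infty$.
\end{enumerate}
\end{corollary}

\section{UMDS codes of bounded rank or redundancy}

Theorem \ref{thm:main} says nothing when $k$ or $n-k$ is constant, because it uses the pigeonhole principle for both $\mC$ and $\mC^\perp$. We now give an argument that works on one side only. We first project to an arc in $\mR^4$ that has a member divisible by a large power of $\gamma$. We then show that such an arc is short.

The first step is a sphere packing bound. Some care is needed, since many combinations of the same columns may coincide. Fix an integer $w\ge2$, and for $m\ge1$ put
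\[
w_m:=2^{m-1}(w-1)+1,\qquad r_m:=2w_m+3,\qquad c_m:=\prod_{i=1}^m 4w_i .
\]
Note that $r_m-(w_m-1)=r_{m-1}$ for $m\ge2$.

\begin{lemma}\label{lem:packing}
Let $m,g\ge1$, and let $\mR'$ be a finite chain ring with residue field $\F_q$ and nilpotency index $j\le mg$. An $(r_m-3)$-independent list in $(\mR')^{r_m}$ has fewer than $c_m\,q^{\,g-1+j(1+3/w)}$ members.
\end{lemma}
\begin{proof}
We use induction on $m$, and again write $\gamma$ for a generator of the maximal ideal. Put $v:=w_m$, so that the list $h_1,\dots,h_N$ is $2v$-independent. We may assume $N\ge4v$. Call a $v$-subset of $[N]$ \emph{bad} if its vectors satisfy a relation modulo $\gamma^g$ with a unit coefficient, and \emph{good} otherwise.

Suppose first that at least half of the $v$-subsets are good. This is the case if $j\le g$, and in particular if $m=1$, since then no subset is bad. For a good set $B$, no diagonal entry of the Smith normal form of $(h_i)_{i\in B}$ is divisible by $\gamma^g$. So the kernel of this matrix has at most $q^{(g-1)v}$ elements. The combinations $\sum_{i\in B}\alpha_ih_i$ in which every $\alpha_i$ is a unit therefore take at least $(q^{j-g+1}/2)^v$ values. Two different sets have no value in common, since an index lying in only one of them would carry a unit coefficient in a relation among at most $2v$ vectors. Hence
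\[
\frac12\Big(\frac Nv\Big)^v\Big(\frac{q^{j-g+1}}2\Big)^v\le q^{\,j(2v+3)},
\]
and $N<4v\,q^{\,g-1+j(1+3/v)}$. This suffices because $v\ge w$.

Suppose now that more than half of the $v$-subsets are bad, so that $j>g$ and $m\ge2$. In a bad set, one vector lies in the span of the others modulo $\gamma^g$. By averaging there is a set $A$ of size $v-1$ such that $h_i\in\langle A\rangle+\gamma^g(\mR')^{r_m}$ for at least
\[
\frac12\binom Nv\Big/\binom N{v-1}=\frac{N-v+1}{2v}\ge\frac N{4v}
\]
indices $i\notin A$. A projection from $A$ sends these $h_i$ to vectors $\gamma^gy_i\in(\mR')^{r_{m-1}}$, which are $(r_{m-1}-3)$-independent by Lemma \ref{lem:proj}(ii). So the $y_i$ are $(r_{m-1}-3)$-independent over $\mR'/\gamma^{j-g}\mR'$. This ring has nilpotency index $j-g\le(m-1)g$, and induction gives $N/(4v)<c_{m-1}q^{\,g-1+j(1+3/w)}$.
\end{proof}

\begin{lemma}\label{lem:rank4}
Let $j$ be an integer with $s/2\le j\le s-1$, and let $h_1,\dots,h_N$ be an arc in $\mR^4$ with $h_1\in\gamma^j\mR^4$. Then
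\[
N\le 2+3q^j+\sqrt6\,s\,q^{(3s-1)/2-j}.
\]
\end{lemma}
\begin{proof}
We may assume $N\ge4$. Choose coordinates $x_1,\dots,x_4$ such that $(x_1,x_2,x_3)$ is a projection from $\{2\}$. The projected list is an arc in $\mR^3$. After a change of these three coordinates, the image of $h_1$ is $(0,0,\gamma^\lambda)$ with $j\le\lambda\le s-1$. We apply Lemma \ref{lem:proj}(i) to this arc with $A=\{1\}$ and $e=s-j$. It shows that if $f$ is a combination of two of $h_3,\dots,h_N$ and $x_1(f),x_2(f)\in\gamma^j\mR$, then $\gamma^{s-j-1}x_3(f)\in\gamma^j\mR$. Every such $f$ therefore lies in
\[
\Lambda:=\gamma^j\mR\times\gamma^j\mR\times\gamma^{2j+1-s}\mR\times\mR .
\]
Note that $\gamma^j\mR^4\subseteq\Lambda$.

We sort $h_3,\dots,h_N$ into classes according to the orbit of $(x_1,x_2)$ in $(\mR/\gamma^j\mR)^2$ under multiplication by units. The \emph{level} of an orbit is the largest $i\le j$ such that its elements are divisible by $\gamma^i$. There are $P_{j-i}$ orbits of level $i<j$, and there is one of level $j$. So each level $i$ has at most $\frac32q^{j-i}$ orbits, and there are at most $3q^j$ orbits in total.

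To each pair $\{a,b\}$ in a common class, of level $i$ say, we attach a subset of $\Lambda$. Choose a unit $\mu$ such that $f:=h_b-\mu h_a$ has $x_1(f),x_2(f)\in\gamma^j\mR$. If $i<j$, there is $\nu\in\{1,2\}$ such that $x_\nu(h_a)$ generates $\gamma^i\mR$, and by adding an element of $\gamma^{j-i}\mR$ to $\mu$ we arrange in addition that $x_\nu(f)=0$. In all cases $f\in\Lambda$, and $f\ne0$ because the list is an arc. Let $p\in[s]$ be minimal with $\gamma^pf=0$, put $u:=\min\{p,s-j\}$, and define
\[
Z_{a,b}:=\{\alpha f+\beta h_a : \alpha\in\mR^\times,\ \beta\in\gamma^{s-u}\mR\}.
\]
These sets have the following three properties.
\begin{enumerate}
\item[(a)] $Z_{a,b}$ is contained in $\{z\in\Lambda:\gamma^pz=0\}$, which has at most $q^{2u}\cdot q^{2s-1-2j}\cdot q^p$ elements.
\item[(b)] $|Z_{a,b}|\ge\frac12q^{p+u-i}$. Indeed, $\alpha f$ takes at least $q^p/2$ values. If $i<j$, then the coordinate $x_\nu(\alpha f+\beta h_a)=\beta x_\nu(h_a)$ does not depend on $\alpha$ and takes at least $q^{u-i}$ values. If $i=j$, then $u\le s-j\le i$, and it suffices to take $\beta=0$.
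\item[(c)] The sets attached to different pairs are disjoint. Indeed, $\alpha f+\beta h_a=\alpha h_b+(\beta-\alpha\mu)h_a$ has two unit coefficients. A common element would thus give a relation among at most four vectors with a unit coefficient.
\end{enumerate}
For each fixed $p$, these properties show that the sum of $q^{-i}$ over the pairs with this value of $p$ is at most $2q^{u+2s-1-2j}\le2q^{3s-1-3j}$. Let $O$ run through the non-empty classes, with sizes $n_O$ and levels $i_O$. Summing over $p$ we obtain
\[
\sum_O(n_O-1)^2q^{-i_O}\le2\sum_O\binom{n_O}2q^{-i_O}\le4s\,q^{3s-1-3j}.
\]
Moreover, $\sum_Oq^{i_O}\le\frac32(j+1)q^j\le\frac32sq^j$. By the Cauchy--Schwarz inequality,
\[
N-2-3q^j\le\sum_O(n_O-1)\le\sqrt6\,s\,q^{(3s-1)/2-j}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $s\ge2$, and let $\mC$ be a UMDS code of length $n$ and rank $k$ over $\mR$.
\begin{enumerate}
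\item[(i)] If $s=2$ and $n-k\ge15$, then $k<24\,q^{3/2}$.
\item[(ii)] For every $\varepsilon>0$ there are constants $r(\varepsilon)$ and $c(\varepsilon)$, depending only on $\varepsilon$, such that $n-k\ge r(\varepsilon)$ implies
\[
k\le c(\varepsilon)\,q^{(1+\varepsilon)(3s+1)/4}.
\]
\end{enumerate}
Both statements also hold with $k$ and $n-k$ interchanged.
\end{theorem}
\begin{proof}
Let $j:=\lfloor(3s+1)/4\rfloor$. Then $s/2\le j\le s-1$ and $(3s-1)/2-j\le3s/4$. Fix $w\ge2$ and $m\ge1$, put $g:=\lceil j/m\rceil$, and assume that $n-k\ge r_m$. By projecting the columns of a parity-check matrix we obtain an arc with $k+r_m$ members in $\mR^{r_m}$. If its reduction modulo $\gamma^j$ is $(r_m-3)$-independent, then Lemma \ref{lem:packing} gives
\begin{equation}\label{eq:first}
k<c_m\,q^{\,g-1+j(1+3/w)} .
\end{equation}
Otherwise some member lies in $\langle A\rangle+\gamma^j\mR^{r_m}$ for a set $A$ of $r_m-4$ other members. Projecting from $A$ gives an arc with $k+4$ members in $\mR^4$, one of which is divisible by $\gamma^j$. Lemma \ref{lem:rank4} then gives
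\begin{equation}\label{eq:second}
k<3q^j+\sqrt6\,s\,q^{3s/4}.
\end{equation}

For (i) we take $w=6$ and $m=1$. Then $j=g=1$, $r_1=15$ and $c_1=24$, and the right-hand sides of \eqref{eq:first} and \eqref{eq:second} are both at most $24q^{3/2}$.

For (ii) we take $w\ge6/\varepsilon$ and $m\ge2/\varepsilon$. Since $g-1<j/m$, the exponent in \eqref{eq:first} is at most $(1+\varepsilon)j$. The factor $s$ in \eqref{eq:second} is at most $q^{\varepsilon s/2}$ times a constant depending only on $\varepsilon$.

The last claim follows from Lemma \ref{lem:dual}.
\end{proof}

Since $(3s+1)/4\le7s/8$ for $s\ge2$, the choice $\varepsilon=1/14$ gives a saving over \eqref{eq:trivial} that is uniform in the ring.

\begin{corollary}
There are absolute constants $k_0$ and $c$ with the following property. Over any finite commutative chain ring $\mR$ that is not a field, every UMDS code with $k_0\le k\le n-k_0$ has length $n\le c\,|\mR|^{15/16}$.
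\end{corollary}

\section{Concluding Remarks}

A large nilpotency index makes UMDS codes of given length and rank dense, just as a large residue field does. For long codes, however, a chain ring with $s\ge2$ is polynomially worse than a field of the same size, once rank and redundancy exceed an absolute constant. For $s=2$ and rates bounded away from $0$ and $1$, the ring improves on its residue field only by a constant factor. In particular, the plane arcs of size about $q^2$ have no analogue in rank $15$ or more when the rank is fixed and $q$ is large.

We leave two gaps. For $s\ge3$, the bounds in Corollary \ref{cor:rate}(ii) have orders $sq$ and $q^{\lfloor(2s+1)/3\rfloor}$, and we do not know whether $L_\theta(\mR)$ is bounded by a polynomial in $s$ and $q$. For $s=2$ and fixed rank $k\ge4$, we do not know the order of the largest length as $q\to\infty$.

\end{document}
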